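\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\dle}{\mathrel{\dot{\le}}}
\newcommand{\dge}{\mathrel{\dot{\ge}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Exact Random Coding Exponents and a Universal Decoder for Multi-Hop Networks with Binning, Quantization and Shared Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider acyclic networks of discrete memoryless sources and channels, operated with finitely many independent random components: codebooks, binning functions, single-codebook vector quantizers, and dithered linear codes that several users may share. For any receiver, and any set of variables that it must recover exactly, we find the exact exponent of the ensemble-average error probability of optimal decoding. A minimum description length decoder attains this exponent. If the receiver wants messages or linear combinations of messages, this decoder needs no knowledge of the sources and channels. Otherwise, it needs to know only which letter combinations have probability zero. We also give an exact Gallager-style form of the exponent. The results apply to ensembles for quantize-map-forward, compress-forward and compute-forward. Finally, we consider relays that are joined by noiseless links and observe functions of the channel input and of the destination's output. Under a positive-variance condition, we show that the exponent is then the reliability function at all rates close enough to capacity.
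\end{abstract}

\section{Introduction}

Most coding schemes in network information theory are assembled from a short list of random objects. These include superimposed codebooks \cite{Cover}, binning functions, quantizers, relay mappings \cite{ADT}, and linear codes shared by several users \cite{KM,NG}. General theorems give achievable rates for such schemes \cite{LC,Lim}, using decoders that are convenient to analyze and that know the channel law. They leave two questions open. How fast does the error probability decay under the best decoder? And must the receiver know the law of the network in order to obtain this decay?

For a single user, both answers are classical. The random coding exponent is exact for the ensemble \cite{Gal}, and the maximum mutual information decoder attains it without knowing the channel \cite{CK}. The same is true for the multiple-access channel, with a suitable metric \cite{LH,NAP}. The problem is harder when the receiver wants only a part of what was sent, because the optimal decoder then sums exponentially many dependent likelihoods. Merhav \cite{Mer} solved it for the index of a bin. Averbuch and Merhav \cite{AM}, improving on \cite{KS,KaM}, found the exact exponents of both users of the asymmetric broadcast channel (ABC), together with universal decoders that attain them. Their proof places the exponent between an upper bound for optimal decoding and a lower bound for a universal decoder, and shows that the two coincide.

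Less is known for larger networks. Huleihel and Merhav \cite{HM} gave lower bounds on the exponents of the two-user interference channel. Tan \cite{Tan} gave achievable exponents for partial decode-forward and compress-forward relaying, and an upper bound on the reliability function. Achievable exponents for linear codes in source networks appear in \cite{Csi,Ho}. Rate regions under optimal decoding were found for interference networks with superposition codes \cite{BEK}, and for certain two-user computation problems with shaped linear codes \cite{SLK}. The general theory of universal decoding \cite{FL,EF} applies when the wanted message can be viewed as the input of a single-user random code, but it does not evaluate the network's exponent. To our knowledge, no ensemble-tight exponent has been published for these relaying and computation schemes over general channels.

We answer both questions for every acyclic memoryless network built from the components of Section 2. The answer rests on one set function. For a set $A$ of variables and a joint type $Q$, the quantity $L_Q(A)$ is, roughly, the exponent of the expected number of assignments to $A$ that have this type and agree with the code. We view it as the length of a partial explanation of the receiver's observation. Given the type, the error exponent is the gap between the shortest explanation that leaves the wanted variables undetermined and the shortest explanation of all. The universal decoder picks the shortest explanation, in the spirit of the minimum description length principle \cite{Ris}.

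We keep the two-sided strategy of \cite{AM}, but its calculation does not carry over. That calculation proceeds down the tree of clouds and satellites, and uses the independence of different branches. In a network there is no such tree. Codebooks are addressed by noisy sequences that the receiver never sees, and shared linear codes create algebraic dependencies. We bound the error probability from below by fixing two competing explanations and estimating only the expected number of further ones. Minimizing an expected count over substructures is a classical idea in the study of small subgraphs of random graphs \cite{JLR}.

A hierarchy nevertheless reappears in the answer. The exponent has an exact Gallager-style form, with one parameter for each level in a chain of sets. This resembles a finding of Bolthausen and Kistler \cite{BK} for nonhierarchical random energy models. All of these results concern the random ensemble. For a multi-relay version of the deterministic relay channel of \cite{Kim}, we also prove a converse over all codes.

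Section 2 fixes the notation and the model. Section 3 states the results and gives examples. Section 4 contains the counting lemmas, and Section 5 derives the exact exponent and analyzes the universal decoder. Section 6 treats the Gallager-style form. The converse over all codes is proved in the Appendix.

\section{Notation Conventions and Problem Formulation}

\subsection{Notation Conventions}

Alphabets are finite, logarithms are natural, and $n$ is the block length. Information measures under a distribution $Q$ carry the subscript $Q$. We write $I(P,V)$ for the mutual information of an input law $P$ and a channel $V$, and $D(V\|W|P)$ for the weighted divergence. Also, $[x]_+=\max\{x,0\}$, and $Q\ll P$ means that $Q$ vanishes wherever $P$ does.

The relation $a_n\dle b_n$ means $a_n\le e^{o(n)}b_n$, uniformly over the sequences and types involved, and $\doteq$ means that this holds in both directions. We use the standard size estimates for type classes \cite{CK}.

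Let $\pi(x|s)$ be a kernel, and consider a sequence in which the letter $s$ occurs $n(s)$ times. We fix a conditional type $[\pi]$, depending only on these counts, whose joint counts differ from $n(s)\pi(x|s)$ by less than one.

\subsection{Problem Formulation}

Fix a finite field $\bF_q$. A \emph{sequence} is an $n$-vector over a finite alphabet. An \emph{index} of rate $R>0$ is a vector in $\bF_q^{\lceil nR/\ln q\rceil}$. Indices of different lengths are added after padding with zeros. A \emph{network} is a finite list of components, not depending on $n$. Each component acts once and produces new variables from earlier ones.

\begin{enumerate}
\item A \emph{message} is a uniformly distributed index, independent of the earlier variables.

\item A \emph{channel} passes a tuple of earlier sequences through a discrete memoryless channel. Memoryless sources and symbol-by-symbol maps are special cases. A channel with several outputs is a chain of such components.

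\item A \emph{codebook} has an \emph{address}, which is a tuple of earlier variables. An independent \emph{entry} is drawn in advance for every value of the address, and the output is the entry at the actual address. Entries are sequences, drawn from a kernel $\pi(x|s)$, where $s$ refers to a designated, possibly empty, tuple of sequences in the address. They are drawn either letter by letter (i.i.d.) or uniformly from the conditional type class $[\pi]$ (fixed composition).

\item A \emph{hash}, or random binning function, is like a codebook, but its entries are uniform indices of some rate $C$.

\item A \emph{quantizer} has an address, possibly empty, and an input tuple $S$ of earlier sequences that includes the sequences in the address. It uses a test channel $\kappa(u|s)$ and a kernel $\pi(u|s)$. The latter depends only on the address letters and is positive wherever $\kappa$ is. A codeword \emph{matches} the input if its conditional type given the input is $[\kappa]$. Let $p_\tau$ be the probability that an i.i.d.\ codeword from $\pi$ matches an input of type $\tau$. For each address value, each $\tau$ and each $i\le\lceil n^2/p_\tau\rceil$, one such codeword is drawn independently. On an input of type $\tau$, the quantizer privately picks $i$ uniformly among the matches. It outputs the \emph{pointer} $J=(\tau,i)$ and the codeword $U$. The absence of a match counts as an error.

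\item A \emph{linear code} has inputs $Z_1,\dots,Z_K$, which are all messages or all sequences over $\bF_q$. Its outputs are $X_k=Z_kG+D_k$, where the common matrix $G$ and the dithers $D_k$ are independent and uniform. The outputs are all indices of one rate $C$, or all sequences over $\bF_q$, in which case we put $C=\ln q$. For every nonzero $a\in\bF_q^K$, the combinations $aZ=\sum_ka_kZ_k$ and $aX=\sum_ka_kX_k$ also count as variables.
\end{enumerate}

Quantizers with type-dependent sizes follow \cite{MW,KW}. With a message as its address, a quantizer is a Gel'fand--Pinsker encoder.

Let $\cV$ be the set of all variables. The \emph{code} $\cC$ consists of all entries, codewords, matrices and dithers, drawn independently for different components. A receiver knows $\cC$, observes a set $O\subseteq\cV$, and must recover a set $T\subseteq\cV$ exactly. Let $\bar P_{\rm e}$ be the error probability of the maximum a posteriori decoder, averaged over $\cC$. We seek the exponent of $\bar P_{\rm e}$, and a decoder that attains it without knowing the channels.

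\section{Main Results}

\subsection{Exact Random Coding Error Exponents}

Let $\sigma$ denote a tuple with one letter for each sequence variable. Let $P(\sigma)$ be its nominal law. This is the product of the channel kernels, the kernels $\pi$ of the codebooks, the kernels $\kappa$ of the quantizers, and uniform laws for the sequence outputs of linear codes. Linear combinations are determined by their terms. Let $\Sigma$ be the support of $P$.

Call fixed-composition codebooks and quantizers \emph{pinned}. Let $\cQ$ be the set of all $Q\ll P$ such that $Q(s,x)=Q(s)\pi(x|s)$ at every fixed-composition codebook and $Q(s,u)=Q(s)\kappa(u|s)$ at every quantizer. This set is convex and compact, and it contains $P$.

Each codebook, hash and quantizer defines a \emph{lookup} from an address to an entry. For a quantizer, the lookup address includes $J$, and the entry is $U$. A linear code defines a lookup from $aZ$ to $aX$ for every $a\ne0$. A lookup is \emph{inside} a set $A\subseteq\cV$ if $A$ contains both its address and its entry.

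The \emph{cost} $c_A(\sigma)$ is the sum of the following terms:
\begin{itemize}
\item $-\ln\pi$, evaluated at $\sigma$, for each codebook or quantizer lookup inside $A$;
\item $C$ for each hash lookup inside $A$;
\item $C\dim\operatorname{span}\{a:\text{ lookup $a$ is inside }A\}$ for each linear code.
\end{itemize}
Call the messages, the hash outputs and the index outputs $X_k$ of linear codes the \emph{basic} indices. Let $r^0_A$ be the exponential growth rate of the number of joint values of the indices in $A$, as the basic indices range freely. Put
\[
r_A(\sigma)=r^0_A+\sum_{\text{pointers }J\in A}\ln\frac{\kappa(u|s)}{\pi(u|s)},
\]
where each term refers to the quantizer of $J$. With $H_Q(A)$ denoting the joint entropy of the sequence letters in $A$, define
\begin{equation}
h_Q(A)=H_Q(A)+\bE_Qr_A,\qquad c_Q(A)=\bE_Qc_A,\qquad L_Q(A)=h_Q(A)-c_Q(A).
\end{equation}
The channels do not enter these definitions.

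A set $A\supseteq O$ is \emph{closed} if it contains
\begin{enumerate}
\item[(a)] the entry of every lookup whose address it contains;
\item[(b)] every index that is a linear combination of its indices; and
\item[(c)] every sequence whose letter is, on $\Sigma$, a function of the sequence letters in $A$.
\end{enumerate}
Intersections of closed sets are closed. We write $\bar A$ for the smallest closed set containing $A$. Let $\cB$ be the family of closed sets that do not contain all of $T$. We assume that $\cB$ is nonempty, since otherwise $T$ can be computed from the observation. Define
\begin{equation}\label{Delta}
L_Q^*=\min_{A\supseteq O}L_Q(A),\qquad \Delta(Q)=\min_{B\in\cB}L_Q(B)-L_Q^*.
\end{equation}

\head{Theorem 1.} For every network and receiver of Section 2,
\begin{equation}\label{main}
\lim_{n\to\infty}-\frac1n\ln\bar P_{\rm e}=E:=\min_{Q\in\cQ}\big\{D(Q\|P)+\Delta(Q)\big\}.
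\end{equation}

\head{Corollary 1.} We have $E>0$ if and only if every closed minimizer of $L_P$ contains $T$. If no closed minimizer contains $T$, then $\bar P_{\rm e}\to1$.

\medskip
Both statements are proved in Section 5. We add some comments.

\noindent$\bullet$ Few sets need to be examined in (\ref{Delta}). Taking the closure does not increase $L_Q$ (Lemma 1 below). For $Q\in\cQ$, neither does deleting an unobserved variable that belongs to no lookup inside the set. It therefore suffices to consider unions of $O$ with the variables of some lookups. In the minimum over $\cB$, one keeps the unions whose closure does not contain $T$.

\noindent$\bullet$ The theorem extends to schemes in which intermediate nodes decode and use their estimates. Until the first wrong estimate, such a system runs exactly like the network that uses the true values. Hence the smallest probability that some estimate is wrong has an exponent equal to the minimum of (\ref{main}) over the receivers.

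\noindent$\bullet$ The model does not include joint searches over several codebooks, searches within a linear code, or lossy reconstruction.

\subsection{A Universal Decoder}

Let $\Sigma_0\supseteq\Sigma$ be the set of letter tuples in which the linear combinations are correct and all factors $\pi$ and $\kappa$ are positive. It depends only on the design of the code.

A \emph{configuration} $v$ assigns a value to every variable, subject to the following rules. Its letter tuples lie in $\Sigma_0$, and its linear combinations of indices are correct. Every pinned output has its prescribed conditional type, and every pointer carries the type of its quantizer's input. We write $Q_v$ for the joint type of the sequences in $v$. We call $v$ \emph{consistent}, and write $v\in\cC$, if all its lookups agree with the code. Likewise, $v_A\in\cC$ means that the lookups inside $A$ agree with the code.

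Fix a set $\Sigma'$ with $\Sigma\subseteq\Sigma'\subseteq\Sigma_0$. Among the consistent configurations that have their letter tuples in $\Sigma'$ and agree with the observation, the decoder picks
\begin{equation}\label{MDL}
\hat v\in\operatorname*{arg\,min}_{v}\ \min_{A\supseteq O}L_{Q_v}(A),
\end{equation}
and it outputs $\hat v_T$.

\head{Theorem 2.} The decoder (\ref{MDL}) attains the exponent $E$ in each of the following cases:
\begin{enumerate}
\item[(i)] $T$ consists of messages and linear combinations of messages, and $\Sigma'$ is arbitrary, for example $\Sigma'=\Sigma_0$;
\item[(ii)] $T$ is arbitrary and $\Sigma'=\Sigma$.
\end{enumerate}
Moreover, for given $O$, $T$ and $\Sigma'$, there is one sequence of deterministic codes with which this decoder has exponent at least $E$ under every choice of the channels covered by (i) or (ii).

\medskip
Some knowledge is necessary in case (ii). Suppose that a uniform binary source is hashed at rate $C$, and the side information is either the source itself or its complement. Under each law, the optimal decoder never errs. But a sequence and its complement share a hash value with probability $\doteq e^{-nC}$, and in that event no single decoder is right under both laws.

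\subsection{An Exact Gallager-Style Expression}

Consider a chain of closed sets $B=A_0\subset A_1\subset\dots\subset A_k=\cV$, and numbers $1\ge\rho_1\ge\dots\ge\rho_k\ge0$. Write $\sigma=(\sigma_0,\dots,\sigma_k)$, where $\sigma_j$ holds the letters that first appear in $A_j$. Let $\varphi_j=r_{A_j}-c_{A_j}$.

Let $\mathcal A$ be the space of functions $\alpha(\sigma)$ that are sums of one term for each pinned component. Each term is a function of that component's conditioning letters and output letter, and has conditional mean zero under $P$ given the conditioning letters. If nothing is pinned, then $\mathcal A=\{0\}$. Set $F_k=0$ off $\Sigma$, and otherwise let
\begin{align}
F_k(\sigma)&=P(\sigma)\exp\Big\{\alpha(\sigma)+\sum_{j=1}^k\rho_j[\varphi_j(\sigma)-\varphi_{j-1}(\sigma)]\Big\},\\
F_{j-1}(\sigma_0,\dots,\sigma_{j-1})&=\Big[\sum_{\sigma_j}F_j(\sigma_0,\dots,\sigma_j)^{1/(1+\rho_j)}\Big]^{1+\rho_j}.\label{rec}
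\end{align}

\head{Theorem 3.} The exponent of Theorem 1 satisfies
\begin{equation}
E=\min_{B\in\cB}\ \max_{\text{chains from }B}\ \max_{\rho}\ \sup_{\alpha\in\mathcal A}\Big\{-\ln\sum_{\sigma_0}F_0(\sigma_0)\Big\}.
\end{equation}

The proof, in Section 6, also shows that $E$ is the smallest of the values of $|\cB|$ convex programs.

\subsection{Examples}

\subsubsection{The Asymmetric Broadcast Channel}
The cloud center $U$ has address $M_z$, and the codeword $X$ has address $(M_z,M_y,U)$. For fixed compositions and the weak user's output $Z$, the three relevant values of $L_Q$ are
\[
H_Q(Z),\qquad R_z+H_Q(Z|U),\qquad R_z+R_y+H_Q(Z|U,X).
\]
With $T=\{M_z\}$, this gives
\[
\Delta(Q)=\big[I_Q(U;Z)+[I_Q(X;Z|U)-R_y]_+-R_z\big]_+,
\]
in agreement with \cite[Theorem 1]{AM}. The three sets form a chain. For i.i.d.\ codebooks, the calculation of Section 6 along this chain yields the weak user's lower bound in \cite[Theorem 5]{AM}. That bound is therefore the exact exponent of the i.i.d.\ ensemble.

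\subsubsection{Quantize-Map-Forward}
Consider any acyclic memoryless network of nodes. Node $k$ may have a message of rate $R_k$ (put $R_k=0$ if it has none) and a received sequence $Y_k$, possibly quantized symbol by symbol. These form the address of a codebook of fixed composition $P_k$, whose entry $X_k$ is transmitted. For a destination that observes $Y_0$ and wants the message of node 1,
\[
\Delta(Q)=\min_{\Omega\not\ni1}\ell_Q(\Omega)-\min_\Omega\ell_Q(\Omega),\qquad
\ell_Q(\Omega)=H_Q(Y_0,X_\Omega,Y_\Omega)+\sum_{k\in\Omega}[R_k-H(P_k)],
\]
where $\Omega$ ranges over sets of transmitting nodes.

\subsubsection{Compress-Forward}
A fixed-composition codeword $X$ of rate $R$ is broadcast to a destination, which sees $Y_0$, and to several relays. Relay $r$ quantizes its output $Y_r$ to $U_r$, and sends the destination a hash of its pointer at rate $C_r$. For a set $\Omega$ of relays, let $\gamma_Q(\Omega)=\sum_{r\notin\Omega}C_r-\sum_{r\in\Omega}H_Q(U_r|Y_r)$. Then
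\[
\Delta(Q)=\Big[\min_\Omega\{H_Q(Y_0,U_\Omega)+\gamma_Q(\Omega)\}-\min_\Omega\{H_Q(Y_0,U_\Omega|X)+\gamma_Q(\Omega)\}-R\Big]_+.
\]

\subsubsection{Compute-Forward}
Let $K$ users, of rates $R_1,\dots,R_K$, share a linear code over any memoryless multiple-access channel with output $Y$. Symbol mappings are absorbed in the channel. The receiver wants the combinations of messages whose coefficients lie in a nonzero subspace $\Lambda_0$. For a subspace $\Lambda\subseteq\bF_q^K$, let $R(\Lambda)$ be the largest sum of rates over a set of independent columns in a generator matrix of $\Lambda$. Then
\[
\Delta(Q)=\min_{\Lambda\not\supseteq\Lambda_0}\ell_Q(\Lambda)-\min_\Lambda\ell_Q(\Lambda),\qquad
\ell_Q(\Lambda)=H_Q\big(Y,(aX)_{a\in\Lambda}\big)+R(\Lambda)-(\dim\Lambda)\ln q.
\]

\subsection{The Reliability Function of a Class of Relay Networks}

A source transmits over a memoryless channel $W(y_0,\dots,y_N|x)$ to nodes $0,\dots,N$. These nodes are joined by an acyclic graph of noiseless links. Link $e$ carries an index of rate $C_e$, which may be any function of what its tail has received. Node 0 is the destination and has no outgoing links. As in \cite{Kim}, we assume that every $Y_r$ is a function of $(X,Y_0)$.

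A \emph{cut} is a set $\Omega$ of nodes containing 0. Let $C(\Omega)$ be the total rate of the links entering $\Omega$, and let $W_\Omega$ be the channel from $X$ to $Y_\Omega$. Put
\begin{align}
C^*&=\max_{P_X}\min_\Omega\{I(P_X,W_\Omega)+C(\Omega)\},\label{cap}\\
E(P_X,R)&=\min_\Omega\min_V\big\{D(V\|W_\Omega|P_X)+[I(P_X,V)+C(\Omega)-R]_+\big\}.\label{EPR}
\end{align}
The reliability function is the supremum of $\limsup-\frac1n\ln P_{\rm e}$ over all sequences of encoders, link functions and decoders with at least $e^{nR}$ messages.

\head{Theorem 4.} Suppose that for every maximizer $P_X$ in (\ref{cap}), and every cut $\Omega$ that attains the minimum for it,
\begin{equation}\label{var}
\bE\operatorname{Var}\Big(\ln\frac{W_\Omega(Y_\Omega|X)}{(P_XW_\Omega)(Y_\Omega)}\,\Big|\,X\Big)>0.
\end{equation}
Then there is a $\delta>0$ such that the reliability function equals $\max_{P_X}E(P_X,R)$ for all $R\in(C^*-\delta,C^*)$. It is attained by a fixed-composition code, random hashes on the links, and the decoder (\ref{MDL}) with $\Sigma'=\Sigma_0$.

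\section{Counting Consistent Configurations}

We call a set \emph{$\Sigma'$-closed} if it is closed when $\Sigma'$ replaces $\Sigma$ in rule (c). A closed set is $\Sigma'$-closed, and a $\Sigma'$-closed set is $\Sigma_0$-closed. We will use the following observation repeatedly. If two consistent configurations have their letter tuples in $\Sigma'$ and agree on $O$, then the set of variables on which they agree is $\Sigma'$-closed.

For a $\Sigma_0$-closed set $A$ and a linear code, the set $\Lambda_A=\{a:aZ\in A\}\cup\{0\}$ is a subspace. This code contributes $C\dim\Lambda_A$ to $c_A$.

\head{Lemma 1.} If $Q$ is supported on $\Sigma'$, then replacing a set $A\supseteq O$ by its $\Sigma'$-closure does not increase $L_Q$. If $Q\ll P$ and $A,B$ are closed, then
\begin{equation}\label{sub}
L_Q(\overline{A\cup B})+L_Q(A\cap B)\le L_Q(A)+L_Q(B).
\end{equation}

\head{Proof.} Add the variables one at a time. Costs are nonnegative, so $c_Q$ never decreases. Rules (b) and (c) leave $h_Q$ unchanged. Adding the entry of a hash raises $h_Q$ by at most $C$, which is the cost of the new lookup. Adding the entry $X$ of a codebook or quantizer raises $h_Q$ by at most the conditional entropy of $X$ given the address letters. This is at most the new cost $\bE_Q[-\ln\pi]$.

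Now suppose that $aX$ is added because $aZ$ is present. If $a$ is in the span of the lookups already inside, then $aX$ is a combination of present variables, and $h_Q$ is unchanged. Otherwise $h_Q$ rises by at most $C$, and $c_Q$ rises by at least $C$.

For (\ref{sub}), note that $h_Q$ is submodular. Indeed, $H_Q$ is an entropy, $r^0$ is a limit of normalized entropies of linear images of a uniform vector, and the pointer terms are additive. Also,
\[
c_Q(A\cup B)+c_Q(A\cap B)\ge c_Q(A)+c_Q(B).
\]
This is clear for each nonlinear lookup. For a linear code it follows from $\Lambda_{A\cap B}=\Lambda_A\cap\Lambda_B$ and the dimension formula for $\Lambda_A+\Lambda_B$. Finally, apply the first claim to $A\cup B$. $\Box$

\head{Lemma 2.} Let $v$ be a configuration of type $Q$, and let $B\subseteq A\subseteq\cV$. As $v'$ ranges over the configurations of type $Q$ with $v'_B=v_B$, the number of values taken by $v'_A$ is $\doteq e^{n[h_Q(A)-h_Q(B)]}$.

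\head{Proof.} Once the type is fixed, the sequences, indices and pointers range independently. The sequences range over a conditional type class. The indices range over a fiber of a linear map, and all nonempty fibers have the same size. A pointer has $\lceil n^2/p_\tau\rceil\doteq\exp\{n\bE_Q\ln(\kappa/\pi)\}$ values. $\Box$

\head{Lemma 3.} Let $A$ be $\Sigma_0$-closed, let $v,v'$ be configurations, and put $Q'=Q_{v'}$. Then $\Pr\{v'_A\in\cC\}\doteq e^{-nc_{Q'}(A)}$. Let $B$ be the set of variables in $A$ on which $v$ and $v'$ agree. If $B$ is $\Sigma_0$-closed, then
\begin{equation}\label{pair}
\Pr\{v'_A\in\cC\mid v\in\cC\}\doteq e^{-n[c_{Q'}(A)-c_{Q'}(B)]}.
\end{equation}

\head{Proof.} Components are independent, so we treat them separately. A nonlinear lookup of $v'$ is correct with probability $\doteq e^{-nc}$, where $c$ is its mean cost under $Q'$. For a linear code, the dithers make the entries indexed by a basis of $\Lambda_A$ independent and uniform. This proves the first claim.

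Now condition on $v\in\cC$. A nonlinear lookup inside $B$ is then correct. One that is inside $A$ but not inside $B$ has different addresses in $v$ and $v'$, by rule (a) for $B$. Its probability is therefore unchanged.

For a linear code, write $Z,X$ and $Z',X'$ for the matrices of inputs and outputs in $v$ and $v'$. The conditioning determines the dithers from $G$ and leaves $G$ uniform. We need $a(Z'-Z)G=a(X'-X)$ for all $a\in\Lambda_A$. The map $a\mapsto a(Z'-Z)$ on $\Lambda_A$ has kernel $\Lambda_B$, and $a(X'-X)$ vanishes there. The probability is thus $\doteq\exp\{-nC(\dim\Lambda_A-\dim\Lambda_B)\}$. $\Box$

\medskip
Call a code \emph{regular} if, at every quantizer, every value of the address and input has between $n^2/2$ and $2n^2$ matches. Each such count is binomial with mean in $[n^2,n^2+1]$, and there are $e^{O(n)}$ counts. By the Chernoff bound,
\begin{equation}\label{irr}
\Pr\{\cC\text{ is not regular}\}\le e^{-bn^2}
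\end{equation}
for some $b>0$ and all large $n$.

Let $m$ be the number of quantizers. For a configuration of type $Q$, let $w(Q)$ be $n^{-2m}$ times the product of its message probabilities and channel transition probabilities. This depends only on $Q$, and it is zero unless $Q\ll P$.

\head{Lemma 4.} For a regular code, the probability that the network produces $v$ is zero if $v\notin\cC$, and is otherwise within a factor $2^m$ of $w(Q_v)$. For the type $Q\ll P$ of a configuration,
\begin{equation}\label{mass}
w(Q)\sum_{v:Q_v=Q}\Pr\{v\in\cC\}\doteq w(Q)e^{nL_Q(\cV)}\doteq e^{-nD(Q\|P)}.
\end{equation}

\head{Proof.} The first claim holds because each quantizer picks a given match with probability between $1/(2n^2)$ and $2/n^2$. The first relation in (\ref{mass}) follows from Lemmas 2 and 3. In $L_Q(\cV)$, the rates of the hash outputs and linear index outputs cancel their costs. Each quantizer contributes $\bE_Q\ln\kappa$, each codebook contributes $\bE_Q\ln\pi$, and each sequence output $X_k$ of a linear code contributes $-\ln q$. Adding $\frac1n\ln w(Q)$ cancels the message rates and supplies the channel terms. The total is $H(Q)+\bE_Q\ln P+o(1)$. $\Box$

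\head{Lemma 5.} Let $Q\in\cQ$ have support exactly $\Sigma$. For all large $n$, there are configurations whose types $Q_n$ have support $\Sigma$ and satisfy $nQ_n=nQ+O(1)$.

\head{Proof.} Construct the joint counts one sequence variable at a time. For a variable that is not pinned, round the conditional counts, keeping the zeros. For a pinned output, fix the value $s$ of its conditioning letters. We need an integer matrix whose rows are the possible earlier letter tuples compatible with $s$, and whose columns are the possible output letters given $s$. The row and column sums are prescribed. They have the same total, and are within $O(1)$ of those given by $nQ$. Round the entries of $nQ$ outside the last row and column, and let the sums determine the others. Every entry of $nQ$ in this matrix is of order $n$, because $Q$ has support $\Sigma$. So all the resulting entries are positive for large $n$. $\Box$

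\section{Universal Decoding in the Network}

\subsection{A Converse-Like Result}

We show that no decoder has an ensemble exponent above $E$. The functions $D(\cdot\|P)$ and $\Delta$ are continuous on $\{Q\ll P\}$. Also, for $Q\in\cQ$ and $0<\epsilon<1$, the mixture $(1-\epsilon)Q+\epsilon P$ lies in $\cQ$ and has support $\Sigma$. It therefore suffices to fix $Q_0\in\cQ$ with support $\Sigma$ and prove
\begin{equation}\label{goal}
\bar P_{\rm e}\dge e^{-n[D(Q\|P)+\Delta(Q)]}
\end{equation}
for the types $Q=Q_n\to Q_0$ of Lemma 5. In this subsection, all configurations have type $Q$. Let $N(o)$ be the number of consistent configurations with observation $o$.

\head{Lemma 6.} Let $v,v'$ have the same observation $o$, and suppose that $\Pr\{v,v'\in\cC\}>0$. Then
\[
\bE[N(o)\mid v,v'\in\cC]\dle e^{n[L_Q(\cV)-L_Q^*]}.
\]

\head{Proof.} Consider a third configuration $v''$ with observation $o$. Call a nonlinear lookup \emph{old} if its address in $v''$ equals its address in $v$ or in $v'$. Call lookup $a$ of a linear code old if
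\[
a(Z''-Z)=b(Z'-Z)\quad\text{for some }b\in\bF_q^K.
\]
These vectors $a$, together with zero, form a subspace $\Lambda$. There are boundedly many possibilities for the set of old lookups, so fix one. Let $A$ consist of $O$ and the addresses and entries of the old lookups.

If $v''$ is consistent, an old nonlinear lookup copies both address and entry from $v$ or from $v'$. An old linear lookup satisfies $aX''=aX+b(X'-X)$, with $b$ as above. Hence $v''_A$ lies in a set of bounded size that is determined by $v$ and $v'$. By Lemma 2, there are $\dle e^{n[h_Q(\cV)-h_Q(A)]}$ candidates $v''$.

Given $v,v'\in\cC$, the nonlinear lookups that are not old retain their unconditional probabilities. The matrix $G$ of a linear code is uniform subject to $(Z'-Z)G=X'-X$. As $a$ runs over a basis of a complement of $\Lambda$, the vectors $a(Z''-Z)$ are independent modulo the row space of $Z'-Z$. Their images under $G$ are therefore independent and uniform. So this code agrees with $v''$ with probability $\dle e^{-nC(K-\dim\Lambda)}$.

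All old lookups are inside $A$, so their total cost is at most $c_Q(A)$. Each candidate is thus consistent with probability $\dle e^{-n[c_Q(\cV)-c_Q(A)]}$. The expected number of consistent candidates is $\dle e^{n[L_Q(\cV)-L_Q(A)]}$, and $L_Q(A)\ge L_Q^*$. $\Box$

\medskip
Let $N(o,t)$ count the consistent configurations with observation $o$ and $v_T=t$. By Lemma 4, for a regular code, every decoder errs with probability at least $2^{-m}\Xi$, where
\[
\Xi=w(Q)\sum_o\Big[N(o)-\max_tN(o,t)\Big].
\]
Since $\Xi\le e^{O(n)}$ always, (\ref{irr}) shows that irregular codes contribute a superexponentially small amount to $\bE\Xi$. It remains to bound $\bE\Xi$ from below.

The number of ordered pairs of consistent configurations with observation $o$ and different values on $T$ is
\[
N(o)^2-\sum_tN(o,t)^2\le2N(o)\Big[N(o)-\max_tN(o,t)\Big].
\]
Sum over the pairs with $v_O=v'_O$ and $v_T\ne v'_T$. Jensen's inequality and Lemma 6 give
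\begin{align}
\bE\Xi&\ge\frac{w(Q)}2\sum_{v,v'}\Pr\{v,v'\in\cC\}\,\bE\Big[\frac1{N(v_O)}\,\Big|\,v,v'\in\cC\Big]\nonumber\\
&\dge e^{-n[L_Q(\cV)-L_Q^*]}\,w(Q)\sum_{v,v'}\Pr\{v,v'\in\cC\}.\label{jensen}
\end{align}

Let $B$ minimize $L_Q$ over $\cB$, and fix $v$. Among the configurations $v'$ with $v'_B=v_B$, only a vanishing fraction agree with $v$ on any given variable outside $B$:
\begin{itemize}
\item For a sequence $X$, the fraction is $\dle e^{-nH_Q(X|B)}$. Here $H_{Q_0}(X|B)>0$, by rule (c) and because $Q_0$ has support $\Sigma$.
\item For an index, rule (b) shows that it is not a combination of the indices in $B$. Given these, it is uniform on the coordinates that all basic indices share, and there are order $n$ such coordinates.
\item For a pointer, the fraction is at most $n^{-2}$.
\end{itemize}
So $\doteq e^{n[h_Q(\cV)-h_Q(B)]}$ configurations $v'$ agree with $v$ exactly on $B$. They all agree with $v$ on $O$ and differ from it on $T$. By (\ref{pair}),
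\[
\sum_{v'}\Pr\{v'\in\cC\mid v\in\cC\}\dge e^{n[L_Q(\cV)-L_Q(B)]}.
\]
Substituting in (\ref{jensen}) and using (\ref{mass}), we obtain
\[
\bE\Xi\dge\exp\{-n[D(Q\|P)+L_Q(B)-L_Q^*]\}.
\]
This proves (\ref{goal}).

\subsection{An Optimal Universal Decoder}

We first note that, in both cases of Theorem 2,
\begin{equation}\label{Bbound}
L_Q(B)\ge L_Q^*+\Delta(Q)\quad\text{for all $Q\ll P$ and all $\Sigma'$-closed $B\not\supseteq T$}.
\end{equation}
In case (ii), this is the definition of $\Delta$. For case (i), recall that every index is either a combination of messages alone or a combination of other basic indices alone. Rules (a) and (c) never add an index of the first kind, and $B$ already satisfies rule (b). Hence $\bar B$ contains no new combination of messages, so $\bar B\in\cB$. Lemma 1 now gives (\ref{Bbound}).

Fix a configuration $v$ of type $Q\ll P$, and condition on $v\in\cC$. If the decoder errs on $v$, there is a consistent $v'$ with letter tuples in $\Sigma'$ such that
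\[
v'_O=v_O,\qquad v'_T\ne v_T,\qquad L^*_{Q'}\le L^*_Q,
\]
where $Q'=Q_{v'}$. By Lemma 1, $L^*_{Q'}=L_{Q'}(A)$ for some $\Sigma'$-closed $A$. Let $B$ be the intersection of $A$ with the set on which $v$ and $v'$ agree. Then $B$ is $\Sigma'$-closed and does not contain $T$.

We have $L_{Q'}(B)=L_Q(B)$. Indeed, the entropy and the costs depend only on the sequences in $B$. The term of a pointer depends only on the type $\tau$ that it carries.

Fix a triple $(Q',A,B)$ with these properties, and apply the union bound over the restrictions $v'_A$ only. By Lemmas 2 and 3, the probability that one of them is consistent is
\[
\dle e^{n[L_{Q'}(A)-L_{Q'}(B)]}\le e^{n[L_Q^*-L_Q(B)]}\le e^{-n\Delta(Q)}.
\]
There are polynomially many triples, so the decoder errs on $v$ with conditional probability $\dle e^{-n\Delta(Q)}$.

Let $K_Q(\cC)$ be the number of consistent configurations of type $Q$ on which the decoder errs. By (\ref{mass}),
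\begin{equation}\label{KQ}
w(Q)\,\bE K_Q\dle e^{-n[D(Q\|P)+\Delta(Q)]}.
\end{equation}
By Lemma 4, a regular code has error probability at most $2^m\sum_Qw(Q)K_Q(\cC)$. Every limit point of the types with $w(Q)>0$ lies in $\cQ$. By continuity and (\ref{irr}), the decoder's exponent is at least $E$. Together with Subsection 5.1, this proves Theorem 1 and the first part of Theorem 2.

The numbers $K_Q(\cC)$, for types supported on $\Sigma'$, do not depend on the channels. Let $t_n$ be the number of these types. By Markov's inequality, with probability at least $1-1/n$, we have $K_Q(\cC)\le nt_n\bE K_Q$ for all of them. For large $n$, some regular code has this property. By (\ref{KQ}), these codes have exponent at least $E$ under every choice of the channels allowed in Theorem 2. $\Box$

\subsection{Proof of Corollary 1}

We have $E=0$ exactly when $\Delta(P)=0$. With Lemma 1, this gives the first claim.

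Now suppose that no closed minimizer of $L_P$ contains $T$. There is a $\gamma>0$ such that $L_Q(A)\ge L_Q^*+\gamma$ for all closed $A\supseteq T$ and all $Q\ll P$ in a neighborhood of $P$. By Lemma 4, the true type lies in this neighborhood with probability tending to one. Fix such a type $Q$, use the counts $N$ of Subsection 5.1, and put
\[
\theta=\exp\{n[L_Q(\cV)-L_Q^*-\gamma/3]\}.
\]
Call a consistent $v$ \emph{exceptional} if $N(v_O)\le\theta$ or $N(v_O,v_T)\ge\theta e^{-n\gamma/3}$.

Let $B$ be a closed minimizer of $L_Q$. The expected number of consistent restrictions $v_B$ is $\doteq e^{nL_Q^*}$. Each has at most $\theta$ consistent completions with $N(v_O)\le\theta$. By (\ref{mass}), the first kind of exception has probability $\dle e^{-n\gamma/3}$.

Summing Lemmas 2 and 3 over the closed agreement sets that contain $T$ gives
\[
\bE[N(v_O,v_T)\mid v\in\cC]\dle\theta e^{-2n\gamma/3}.
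\]
By Markov's inequality, the second kind also has probability $\dle e^{-n\gamma/3}$.

Among the consistent configurations with a given type and observation, those decoded correctly share their value on $T$. The nonexceptional ones among them therefore form a fraction at most $e^{-n\gamma/3}$ of the whole. By Lemma 4, all these configurations have equal probabilities up to a constant factor. Hence the probability of correct decoding tends to zero. $\Box$

\section{The Gallager-Style Expression}

We prove Theorem 3. The first step is the identity
\begin{equation}\label{minmax}
\Delta(Q)=\min_{B\in\cB}\ \max_{A\supseteq B,\ A\text{ closed}}[L_Q(B)-L_Q(A)].
\end{equation}
Choosing $B$ to minimize $L_Q$ over $\cB$ shows that the right side is at most $\Delta(Q)$. Conversely, let $A^*$ be a closed set with $L_Q(A^*)=L_Q^*$. For any $B\in\cB$, we have $B\cap A^*\in\cB$, and (\ref{sub}) gives
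\[
L_Q(B)-L_Q(\overline{B\cup A^*})\ge L_Q(B\cap A^*)-L_Q(A^*)\ge\Delta(Q).
\]

It follows that $E=\min_{B\in\cB}E_B$, where
\[
E_B=\min_{Q\in\cQ}\max_\lambda\Big\{D(Q\|P)+\sum_A\lambda_A[L_Q(B)-L_Q(A)]\Big\}
\]
and $\lambda$ ranges over the distributions on closed sets $A\supseteq B$. Each bracket is a linear function of $Q$ minus a conditional entropy, so it is convex in $Q$. By the minimax theorem, we may exchange the minimum and the maximum.

We now use the standard uncrossing argument. Among the maximizing $\lambda$, choose one that maximizes $\sum_A\lambda_A|A|^2$. Suppose that two incomparable sets $A,A'$ have positive weight. Move equal small amounts of weight from them to $A\cap A'$ and $\overline{A\cup A'}$. By (\ref{sub}), the objective does not decrease for any $Q$, while $\sum_A\lambda_A|A|^2$ increases strictly. This is a contradiction, so $\lambda$ is supported on a chain.

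Add $B$ and $\cV$ to the chain if necessary, and put $\rho_j=\sum_{i\ge j}\lambda_{A_i}$. Every chain and every allowed vector $\rho$ correspond to some $\lambda$. Therefore
\[
E_B=\max_{\text{chains}}\max_\rho\min_{Q\in\cQ}\Big\{D(Q\|P)+\sum_{j=1}^k\rho_j[L_Q(A_{j-1})-L_Q(A_j)]\Big\}.
\]

A distribution $Q\ll P$ lies in $\cQ$ if and only if $\bE_Q\alpha=0$ for all $\alpha\in\mathcal A$. The set $\{Q\ll P\}$ is convex and compact, so a second use of the minimax theorem turns the inner minimum into
\[
\sup_{\alpha\in\mathcal A}\min_{Q\ll P}\Big\{-H_Q(A_0)-\sum_{j=1}^k(1+\rho_j)H_Q(A_j|A_{j-1})-\bE_Q\ln F_k\Big\}.
\]
Minimize over the conditional laws of $\sigma_k,\sigma_{k-1},\dots,\sigma_0$ in turn, using
\[
\max_p\Big\{(1+\rho)H(p)+\sum_xp(x)\ln F(x)\Big\}=(1+\rho)\ln\sum_xF(x)^{1/(1+\rho)}.
\]
This produces the recursion (\ref{rec}) and the value $-\ln\sum_{\sigma_0}F_0(\sigma_0)$. $\Box$

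\section*{Appendix}
\subsection*{Proof of Theorem 4}

\emph{Direct part.} Use a codebook of fixed composition $P_X$ for the message $M$. On each link, use a hash whose address is everything that its tail has received. For a closed set $A$,
\[
L_Q(A)=H_Q(A)+[R-H(P_X)]\,\mathbf 1\{M\in A\}+\sum_eC_e,
\]
where the sum runs over the links whose index is in $A$ but whose address is not contained in $A$. If $M\in A$, then $X\in A$, and so
\[
L_Q(A)\ge R+H_Q(Y_0|X)=L_Q(\cV).
\]
If $M\notin A$, let $\Omega$ be the set of nodes all of whose received variables lie in $A$. Then $L_Q(A)\ge H_Q(Y_\Omega)+C(\Omega)$. Conversely, for any cut $\Omega$, the set of variables received by its nodes has $L_Q$ at most this value, and its closure does not contain $M$. Since $H_Q(Y_\Omega|X)=H_Q(Y_0|X)$, we obtain
\[
\Delta(Q)=\Big[\min_\Omega\{I_Q(X;Y_\Omega)+C(\Omega)\}-R\Big]_+.
\]
For a fixed cut, the divergence is minimized by giving the outputs outside $\Omega$ their true conditional law. Theorems 1 and 2 then show that (\ref{EPR}) is attained.

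\medskip\noindent\emph{Converse part.} Take any sequence of codes, and a subsequence along which its exponent is attained. Keep the messages whose codewords have the most common composition. This reduces the number of messages, and increases the average error probability, by at most polynomial factors. Passing to a further subsequence, assume that the compositions converge to some $P_X$.

Fix a cut $\Omega$. By acyclicity, the decision is a function of the sequences $Y_\Omega$ and of the links entering $\Omega$. It therefore lies in a list of size $e^{nC(\Omega)+O(1)}$ that is determined by $Y_\Omega$.

Let $V$ vanish wherever $W_\Omega$ does, and suppose that $I(P_X,V)+C(\Omega)<R$. By Fano's inequality for lists, the message is outside the list with probability bounded away from zero when $Y_\Omega$ is generated by $V$. Under $V$, the normalized log-likelihood ratio of $V$ to $W_\Omega$ tends in probability to $D(V\|W_\Omega|P_X)$. A change of measure shows that the code's exponent is at most
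\[
\tilde E(P_X,R):=\inf\big\{D(V\|W_\Omega|P_X):\ \Omega,V\text{ with }I(P_X,V)+C(\Omega)<R\big\}.
\]

It remains to show that $\tilde E(P_X,R)\le E(P_X,R)$ for all $P_X$ when $R<C^*$ is close enough to $C^*$. Suppose not. Then there are $R_k\uparrow C^*$ and $P_k\to P_X$ with $\tilde E(P_k,R_k)>E(P_k,R_k)$. In particular $\tilde E(P_k,R_k)>0$, so $I(P_k,W_\Omega)+C(\Omega)\ge R_k$ for every cut. Thus $P_X$ is a maximizer in (\ref{cap}).

Let $(\Omega,V_k)$ attain $E(P_k,R_k)$, with $\Omega$ fixed along a subsequence. The choice $V=W_{\Omega'}$ at a minimum cut $\Omega'$ for $P_k$ shows that $E(P_k,R_k)\le C^*-R_k\to0$. By Pinsker's inequality, $P_k\times V_k\to P_X\times W_\Omega$. It follows that $I(P_X,W_\Omega)+C(\Omega)=C^*$, so (\ref{var}) applies to this cut.

Perturb $W_\Omega$ within its support. The divergence has zero derivative, while by (\ref{var}) the mutual information has a negative derivative in some direction. Hence there is a channel $V'$ such that, for all large $k$,
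\begin{equation}\label{Vp}
D(V'\|W_\Omega|P_k)+I(P_k,V')+C(\Omega)<R_k.
\end{equation}
If $I(P_k,V_k)+C(\Omega)>R_k$, then $V_k$ is a local minimizer of the convex function $D(V\|W_\Omega|P_k)+I(P_k,V)$. It is then a global minimizer, which contradicts (\ref{Vp}). Hence $I(P_k,V_k)+C(\Omega)\le R_k$, and $E(P_k,R_k)=D(V_k\|W_\Omega|P_k)$.

By convexity and (\ref{Vp}), the channel $(1-\epsilon)V_k+\epsilon V'$ is feasible for $\tilde E(P_k,R_k)$ for every $\epsilon\in(0,1)$. Letting $\epsilon\to0$ gives $\tilde E(P_k,R_k)\le E(P_k,R_k)$, a contradiction. $\Box$

\end{document}
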